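# Regret and Entropy Bound the Breaking of Revenue Equivalence in Symmetric Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Revenue equivalence says that first-price and second-price auctions earn the same in equilibrium. Fujimoto, Ariu, and Abe showed that it can fail in either direction when the value distribution varies over time and first-price bidders follow it by gradient learning. This study asks how much of the failure is due to the bidders and how much to the environment. We consider risk-neutral bidders, one item without a reserve price, and private values in $[0,1]$ that are i.i.d. within each round.

First, we prove a sharp inequality between first-price revenue $R^{\rm 1st}$ and truthful second-price revenue $R^{\rm 2nd}$. For every value distribution, number of bidders, and profile of independent strategies,
$$\text{welfare loss}+\big(\sqrt{R^{\rm 1st}}-\sqrt{R^{\rm 2nd}}\big)^2\le\text{total regret}.$$

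Second, we consider myopic Bayesian bidders who learn a hidden, stationary, finite-state environment from their own values and public announcements. If its entropy rate is zero, long-run revenue equivalence holds in every equilibrium, even when only winners and prices are announced. If the rate is positive, some value distributions break it in every equilibrium of the model in which past values and states are also announced.

Third, for small entropy $h$ per round, the largest revenue gap in that model is $\Theta(\sqrt{h/\log(1/h)})$ in each direction. The gap is $O(\sqrt h)$ when past values are announced but states stay hidden.

## 1 Introduction

A seller choosing between a first-price and a second-price auction has a classical reason not to care. With symmetric, independent, and private values, the two earn the same expected revenue in equilibrium [19, 20, 23]. The two equilibria, however, ask different things of the bidders. Truthful bidding in a second-price auction needs no knowledge of the market. Equilibrium bidding in a first-price auction needs the value distribution.

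Fujimoto, Ariu, and Abe [11] showed that this difference matters when the distribution varies over time. Their first-price bidders adjust a common parameter by gradient ascent and lag behind the moving equilibrium. For uniform distributions, they proved that the lag can favor either auction in the long run, depending on how the lower end and the width of the support move together.

That analysis leaves two possible causes entangled. The learning rule may waste information, or the environment may be impossible to follow. This study separates them by asking two questions.

> *How far can any bidding behavior move revenue away from equivalence?*
>
> *Which time-varying environments break revenue equivalence even when bidders use their information optimally in each round?*

Throughout, bidders are risk neutral, there is no reserve price, and values lie in $[0,1]$ and are i.i.d. given the current environment. The contributions are the following.

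- **We turn revenue equivalence into a sharp inequality.** For independent strategies, the welfare loss plus the squared difference between the square roots of the revenues is at most the total regret (Thm. 1). The strategies may be asymmetric, randomized, and non-monotone. As a consequence, arbitrary learners can break long-run equivalence only by incurring linear dynamic regret. No-regret learners can break it only if the distribution of the price keeps moving (Thm. 2).
- **We characterize the environments that can break revenue equivalence.** For myopic Bayesian bidders with public feedback, a stationary finite-state process preserves it for all value distributions, under each of our three feedback rules, exactly when its entropy rate is zero (Thm. 5). In particular, periodic environments preserve it.
- **We quantify the effect of entropy.** When past states are announced to such bidders, the largest gap at small entropy $h$ has order $\sqrt{h/\log(1/h)}$ in each direction. When past values are announced but states are not, we determine it up to a factor $\sqrt{\log(1/h)}$ (Thms. 3 and 4). The upper bounds do not depend on the number of bidders, the number of states, or the distributions.

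### 1.1 Deviation-Based Analysis

We test play against one well-chosen deviation instead of solving for dynamics or equilibria. This is the method of price-of-anarchy analysis [13, 21], where it gives constant-factor guarantees. Trivedi et al. [22] obtain continuity of such a welfare guarantee near independent values by compactness. In the symmetric model, Chawla and Hartline [7] rule out asymmetric exact equilibria. Thm. 1 is a quantitative form of the resulting efficiency and revenue equivalence.

The closest quantitative results concern complete information. Following Ipsen and Skoulakis [14], Agrawal [1] and Chemla [8] found a square-root revenue shortfall in approximate correlated equilibria. Thm. 1 assumes independent strategies instead, but it allows every prior, bounds revenue on both sides, and includes welfare. For private values, Ahunbay and Bichler [2] control coarse correlated equilibria under concavity assumptions on the prior. Non-stationary bidding is also studied by Kumar, Schneider, and Sivan [16], who bound what a seller can extract from a gradient learner, and by Crippa, Gur, and Light [9], who study dynamic benchmarks.

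A hidden state makes values correlated from the bidders' viewpoint. Affiliation then favors the second-price auction [18], while other information structures give either ranking [10]. Bergemann, Brooks, and Morris [4] found that rare monopoly has a square-root effect on competitive prices. Our first example uses a similar mechanism.

Several ingredients are borrowed. Quantile coordinates go back to Bulow and Roberts [5], and Cantillon [6] used the geometric mean of distributions as a symmetric benchmark. Kalai and Lehrer [15] showed that Bayesian learning leads to approximate equilibrium. Gossner [12] used the chain rule for relative entropy to bound prediction errors in repeated games. The rectangle property of public communication [17] keeps bidders independent given the states.

## 2 Preliminary: Static Environment

### 2.1 Setting

There are $n\ge2$ bidders, and we write $\alpha=(n-1)/n$. Bidder $i$ has a value $v_i\in[0,1]$ and bids $b_i\in[0,1]$. The highest bidder wins and pays the *price* $p=\max_i b_i$. Ties follow a fixed priority order. The payoff $u_i$ is $v_i-p$ for the winner and zero for the others. Logarithms are natural.

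In a *static market*, the pairs $(v_i,b_i)$ are independent across bidders, and all values have the same distribution function $F$. Atoms are allowed, and nothing else is assumed about the bids. We define

- $R^{\rm 1st}=\mathbb E[p]$, the first-price revenue;
- $R^{\rm 2nd}$, the expected second-highest value, which is the truthful second-price revenue;
- $W=\mathbb E[\max_i v_i]$, the optimal welfare;
- $L=W-\mathbb E[\text{winner's value}]\ge0$, the welfare loss.

The bidders' expected payoffs sum to $W-L-R^{\rm 1st}$. The *total regret* is
$$\varepsilon=\sum_{i=1}^n\sup_\sigma\ \mathbb E\big[u_i(\sigma(v_i),b_{-i})-u_i(b_i,b_{-i})\big],\tag{1}$$
where $\sigma$ ranges over randomized bidding functions with $\sigma(v)\le v$. A static market is in Bayesian Nash equilibrium exactly when $\varepsilon=0$.

### 2.2 Rank Analysis

Let $Q$ be the quantile function of $F$. From her value and private coins, a bidder can compute a uniform *rank* $s\in[0,1]$ with $v=Q(s)$ almost surely. Let $\Pi$ be the distribution function of the price, and put
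$$\beta(z)=\min\{b\in[0,1]:\Pi(b)\ge z^n\}.$$
The densities of the two highest of $n$ uniform variables give
$$W=\int_0^1 nQ(s)s^{n-1}ds,\quad R^{\rm 2nd}=\int_0^1 n(n-1)Q(s)s^{n-2}(1-s)\,ds,\quad R^{\rm 1st}=\int_0^1 n\beta(z)z^{n-1}dz.\tag{2}$$

For $\lambda>0$, we use the *rank shift* $\phi(s)=(1-\lambda(1-s))_+$. The convex function $x\mapsto x_+^{n-1}$ lies above its tangent at $s$, so
$$\phi(s)^{n-1}\ge s^{n-1}+(1-\lambda)(n-1)s^{n-2}(1-s).\tag{3}$$
For every $g\ge0$ with $g(0)=0$, a change of variables gives
$$\int_0^1g(\phi(s))\,ds\le\frac1\lambda\int_0^1g(z)\,dz.\tag{4}$$

## 3 Time-Varying Value Distribution

The auction is now repeated for $T$ rounds. The following notion covers both a random round of a time series and a single round with a hidden state.

**Definition 1 (Mixed market).** *A mixed market consists of a random state $\omega$ and, conditional on $\omega$, a static market with value distribution $F_\omega$ and price distribution $\Pi_\omega$. The quantities $R^{\rm 1st},R^{\rm 2nd},W,L$, and $\Pi$ are averaged over $\omega$. Regret is defined by Eq. (1), where $\sigma$ cannot depend on $\omega$. The price volatility is*
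$$D=d\log(e/d),\qquad d=\mathbb E\sup_b\big(\Pi(b)^\alpha-\Pi_\omega(b)^\alpha\big)\in[0,1],$$
*with $D=0$ when $d=0$.*

In a mixed market, $\beta$ is defined from the averaged $\Pi$, so the last identity in Eq. (2) still holds.

### 3.1 Arbitrary Learners

In the first model, the distribution $F_t$ of round $t$ is chosen in any way from the past. Values are then drawn i.i.d. from $F_t$. Each bid depends on the past, the bidder's own value, and her fresh coins. Conditional on the whole past and on $F_t$, round $t$ is a static market.

The *dynamic regret* $\varepsilon^{\rm dyn}$ is the expected time average of the regrets of these static markets. Drawing $t$ uniformly, and taking $\omega$ to consist of $t$, the past, and $F_t$, gives one mixed market. Its regret $\varepsilon^{\rm ext}$ is the sum of the bidders' per-round expected external regrets against fixed bidding functions. We write $D$ for its price volatility.

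### 3.2 Bayesian Learners

In the second model, a hidden sequence $\theta=(\theta_1,\dots,\theta_T)\in\{1,\dots,K\}^T$ is drawn from an arbitrary common prior. Each state $k$ has a known value distribution $F^{(k)}$. Given $\theta$, all values are independent, and those of round $t$ follow $F^{(\theta_t)}$. The *entropy per round* is $h=H(\theta)/T$.

After each round there is a public announcement $y_t$. We consider three rules.

- **Price feedback:** the winner and the price are announced.
- **Value feedback:** the round's values are announced as well.
- **State feedback:** the round's state is announced in addition to all of these.

A bidder knows the past announcements, her own past and current values, and her private coins. The coins are independent across bidders and independent of states and values.

**Definition 2 (Myopic equilibrium).** *A strategy profile is a myopic equilibrium if, in every round, each bid almost surely maximizes the bidder's expected payoff in that round given her information.*

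No symmetry or monotonicity is required.

### 3.3 Long-Run Revenue

In both models, $\bar R^{\rm 1st}$, $\bar R^{\rm 2nd}$, and $\bar L$ denote expected time averages over the $T$ rounds. The *revenue gap* is
$$\Delta=\bar R^{\rm 1st}-\bar R^{\rm 2nd}.$$
The seller prefers the first-price auction when $\Delta>0$ and the second-price auction when $\Delta<0$. Long-run revenue equivalence means that $\Delta\to0$ as $T\to\infty$.

## 4 Theoretical Results

### 4.1 Revenue Inequivalence by Regret

The first lemma removes all asymmetry between the bidders.

**Lemma 1 (Common deviation).** *In any mixed market, for any randomized function $\sigma:[0,1]\to[0,1]$ that does not depend on $\omega$,*
$$\varepsilon+W-L-R^{\rm 1st}\ \ge\ n\,\mathbb E\big[(v-\sigma(v))_+\,\Pi_\omega(\sigma(v))^\alpha\big],$$
*where $v\sim F_\omega$ given $\omega$.*

*Proof.* Let $G_j$ be bidder $j$'s bid distribution given $\omega$, so that $\Pi_\omega=\prod_jG_j$. Fix $\gamma>0$. A bidder $i$ who has value $v$, draws $\sigma(v)=c$, and bids $\min\{c+\gamma,v\}$ earns at least $(v-c-\gamma)_+\prod_{j\ne i}G_j(c)$. The AM–GM inequality gives
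$$\sum_i\prod_{j\ne i}G_j(c)\ge n\,\Pi_\omega(c)^\alpha.$$
Sum over $i$, take expectations, and let $\gamma\downarrow0$. ∎

**Theorem 1 (Revenue equivalence inequality).** *Every static market satisfies*
$$L+\big(\sqrt{R^{\rm 1st}}-\sqrt{R^{\rm 2nd}}\big)^2\le\varepsilon.$$
*In particular, $|R^{\rm 1st}-R^{\rm 2nd}|\le2\sqrt\varepsilon$. Every pair of revenues in $[0,1]^2$ arises in a two-bidder market for which the displayed inequality is an equality.*

*Proof.* Apply Lemma 1 to the rule under which rank $s$ bids $\beta(\phi(s))$. By Eqs. (2)–(4),
$$\begin{aligned}\varepsilon+W-L-R^{\rm 1st}&\ge\int_0^1n\big(Q(s)-\beta(\phi(s))\big)\phi(s)^{n-1}ds\\&\ge W+(1-\lambda)R^{\rm 2nd}-R^{\rm 1st}/\lambda.\end{aligned}\tag{5}$$
The infimum of $\lambda R^{\rm 2nd}+R^{\rm 1st}/\lambda$ over $\lambda>0$ is $2\sqrt{R^{\rm 1st}R^{\rm 2nd}}$. This proves the inequality.

For equality, take $n=2$ and $a,q\in[0,1]$. Let rank $s$ have value $\mathbf 1[s>1-q]$ and bid $(1-(1-a)/s)_+$. Then $R^{\rm 1st}=a^2$, $R^{\rm 2nd}=q^2$, and $W=2q-q^2$. The bid distribution is $\min\{1,(1-a)/(1-b)\}$ for $b<1$, so the supremum of the deviation payoff at value one is $1-a$. Hence
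$$\varepsilon=2q(1-a)-(2q-q^2-L-a^2)=L+(a-q)^2.\qquad∎$$

For $q=1$, these profiles are the approximate Bertrand equilibria of Baye and Morgan [3], which are also used in [1].

**Theorem 2 (Arbitrary learners).** *In the model of Sec. 3.1, for every environment and all learning algorithms,*
$$\bar L+\big(\sqrt{\bar R^{\rm 1st}}-\sqrt{\bar R^{\rm 2nd}}\big)^2\le\varepsilon^{\rm dyn},\qquad \bar L+\big(\sqrt{\bar R^{\rm 1st}+D}-\sqrt{\bar R^{\rm 2nd}}\big)^2\le\varepsilon^{\rm ext}+D.$$

*Proof sketch.* The first bound averages Thm. 1. For the second, each bidder best responds to the average distribution $\Pi^\alpha$. This deviation needs no knowledge of $F_t$, and in every round it does as well as the rank shift, up to an error controlled by the price volatility. See Appendix A for the full proof.

The term $D$ cannot be dropped, since the examples in Sec. 5 have $\varepsilon^{\rm ext}\le0$ and $\Delta\ne0$.

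### 4.2 Revenue Inequivalence by Entropy

Bayesian bidders have no regret given their information. Any remaining gap comes from what they cannot predict.

**Theorem 3 (Entropy bounds).** *In the model of Sec. 3.2, let $0<h\le1/4$. For all $n$, $K$, priors, and value distributions, every myopic equilibrium satisfies the following bounds. If $h=0$, then $\Delta=\bar L=0$.*

| Feedback | Bound on $\lvert\Delta\rvert$ | Bound on $\bar L$ |
|---|---|---|
| Price | $4h^{1/4}\sqrt{\log(2/h)}$ | $\sqrt h\,\log(2/h)$ |
| Value | $11\sqrt h$ | $9h$ |
| State | $8\sqrt{h/\log(1/h)}$ | $2h$ |

*Proof sketch.* Given the announcements, each round is a mixed market with $\varepsilon\le0$. The next announcement carries, on average, at most $h$ nats about the states. Under price feedback, this bounds the price volatility. Under value feedback, we repeat the rank shift with predicted ranks and prices. The first-order prediction errors cancel, so Eq. (5) loses only $O(h)$ from them. Under state feedback, we apply Thm. 1 to the most likely state. See Appendix B for the full proof.

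**Remark on equilibrium.** We do not claim that exact myopic equilibria always exist. The proof uses equilibrium only through $\varepsilon\le0$. If each round has $\varepsilon\le\gamma$ instead, it gives the same bounds with $4\sqrt\gamma$ added for $|\Delta|$ and $\gamma$ added for $\bar L$.

The last row of the table has the right order, whichever auction is favored.

**Theorem 4 (Tightness in both directions).** *Let $n=2$ and $0<\pi\le10^{-3}$, and let the states be i.i.d. with probabilities $(1-\pi,\pi)$. Under each feedback rule, there are value distributions and a myopic equilibrium with $\Delta\le-\sqrt\pi/7$, and others with $\Delta\ge\sqrt\pi/7$.*

Sec. 5 gives the two constructions. Since $\pi\sim h/\log(1/h)$ as $h\to0$, the largest gap in each direction under state feedback is $\Theta(\sqrt{h/\log(1/h)})$.

For a stationary process, the *entropy rate* is $h_\infty=\lim_{T\to\infty}H(\theta_1,\dots,\theta_T)/T$.

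**Theorem 5 (Characterization by entropy rate).** *Let $(\theta_t)$ be a stationary finite-state process, and let $n\ge2$.*

1. *If $h_\infty=0$, then $\Delta\to0$ and $\bar L\to0$ under each feedback rule, uniformly over value distributions and myopic equilibria.*
2. *If $h_\infty>0$, there are value distributions and $c>0$ with the following property. Under state feedback, for every $T$, a myopic equilibrium exists and every myopic equilibrium has $\Delta\le-c$.*

*Proof sketch.* Part 1 follows from Thm. 3. For part 2, some state remains uncertain given the entire past. We use values $0$, $1/2$, and $1$, chosen so that a middle-value bidder cannot tell whether she faces weak or strong competition. She shades her bid, and high-value bidders profit from it. See Appendix C for the full proof.

### 4.3 Key Insight from Theorems

Eq. (5) explains why the two revenues are linked. Suppose that each bidder, in turn, scales her distance from the top rank by $\lambda$. To first order, the total value won changes by $(1-\lambda)R^{\rm 2nd}$, and the total payment changes by $(1-\lambda)R^{\rm 1st}$. Unless the revenues agree, one direction is profitable.

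The profit is quadratic in the gap. Small errors can therefore move revenue by their square root, while they affect welfare only linearly.

The theorems also separate the two causes raised in the introduction. A periodic sequence with an unknown phase has $h\to0$. So does any prior on sequences with a fixed number of states and $o(T)$ switches. Myopic Bayesian bidders satisfy long-run equivalence in these environments. The periodic gaps in [11] thus reflect the learning rule, whereas the gap in Thm. 5 survives optimal inference.

## 5 Examples

This section proves Thm. 4. Each example is a one-round game in which state $B$ has probability $\pi$ and state $A$ has probability $1-\pi$. We call the values $0$, $1/2$, and $1$ *low*, *middle*, and *high*. Low bidders bid zero. When states are i.i.d., repeating a one-round equilibrium is a myopic equilibrium under every feedback rule.

### 5.1 Environment Favoring the Second-Price Auction

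We allow any $n\ge2$ and $\pi\in(0,1]$ for later use. In state $A$, a value is middle with probability $\eta\in(0,1)$ and high otherwise. In state $B$, it is low or middle with equal probability.

Let $G_A$ and $G_B$ be a bidder's bid distributions in the two states. Up to positive factors, the middle and high payoffs from a bid $b>0$ are
$$U_{\rm mid}(b)=\Big(\frac12-b\Big)\Big[\frac\pi2G_B(b)^{n-1}+(1-\pi)\eta\,G_A(b)^{n-1}\Big],\qquad U_{\rm high}(b)=(1-b)G_A(b)^{n-1}.$$
A bid of zero earns at most the right limit.

Middle bidders mix on $[0,\bar b]$ with distribution $g$, so that $G_A=\eta g$ and $G_B=(1+g)/2$ there. Choose $g$ to keep $U_{\rm mid}=\pi2^{-n-1}$. Then $g$ increases continuously from zero and reaches one where
$$\frac12-\bar b=\frac{\pi2^{-n-1}}{\pi/2+(1-\pi)\eta^n}.$$
High bidders mix from $\bar b$ upward, keeping $U_{\rm high}$ constant until $G_A=1$.

Both $G_B/G_A$ and $(1/2-b)/(1-b)$ are nonincreasing on $(0,1/2]$, and hence so is $U_{\rm mid}/U_{\rm high}$. It follows that $U_{\rm high}$ is nondecreasing on $(0,\bar b]$ and $U_{\rm mid}$ is nonincreasing on $[\bar b,1/2]$. The profile is therefore an equilibrium. For $\pi=0$, an equilibrium is obtained by letting middle bidders bid $\bar b=1/2$ and high bidders mix as above.

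The allocation is efficient, and middle bidders get their second-price payoff. High bidders get $(1-\bar b)\eta^{n-1}$ instead of $\eta^{n-1}/2$. Thus
$$-\Delta=n(1-\pi)(1-\eta)\eta^{n-1}\Big(\frac12-\bar b\Big).$$
For $n=2$, $\eta=\sqrt\pi$, and $\pi\le10^{-3}$, we have $1/2-\bar b\ge1/12$ and $-\Delta\ge\sqrt\pi/7$.

### 5.2 Environment Favoring the First-Price Auction

Let $n=2$, $\pi\le10^{-3}$, and $\eta=\sqrt{\pi/(2(1-\pi))}<0.023$. In state $A$, a value is low, middle, or high with probabilities $1/2$, $\eta$, and $1/2-\eta$. In state $B$, it is always middle. For $0\le b<1/2$, define
$$G(b)=\frac1{2(1-b)},\qquad g(b)=\min\Big\{1,\ \frac1{2\eta}\Big(\frac1{2(1-2b)}-G(b)\Big)\Big\},$$
and set both to one for $b\ge1/2$. Middle bidders use the bid distribution $g$. High bidders use $(G-1/2-\eta g)/(1/2-\eta)$.

The latter is a distribution function. Indeed, $g$ increases from zero and reaches one by $b=4\eta<1/7$. Until then,
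$$\eta g'=\tfrac12\big((1-2b)^{-2}-G'\big)\le G',$$
because $(1-b)^2/(1-2b)^2\le3/2$ on $[0,1/7]$.

The bid distribution in state $A$ is $G$. A high bidder earns $1/2$ on $(0,1/2]$ and no more elsewhere. A middle bidder's payoff is proportional to $(1/2-b)(G+2\eta g)$. This is at most $1/4$, with equality on the support of $g$. The profile is therefore an equilibrium.

In state $A$, first-price revenue is $\int_0^{1/2}(1-G^2)\,db=1/4$, and second-price revenue is $1/4-\eta(1-\eta)/2$. In state $B$, the first-price auction falls short by at most $1/2$. Hence
$$\Delta\ge\frac{(1-\pi)\eta(1-\eta)}2-\frac\pi2\ge\frac{\sqrt\pi}7.$$
This completes the proof of Thm. 4. ∎

## 6 Conclusion

This study bounded the breaking of revenue equivalence in symmetric private-value auctions. For independent strategies, regret controls both the revenue gap and the welfare loss through one sharp inequality. For myopic Bayesian bidders with public feedback, the entropy rate determines whether a stationary finite-state environment can break equivalence.

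Some rates remain open. Under value feedback, the upper and lower bounds differ by $\sqrt{\log(1/h)}$. Under price feedback, the best exponent of $h$ lies between $1/4$ and $1/2$. The entropy results also do not cover forward-looking bidders, or private feedback that correlates bids even when the states are known.

# Appendix

## A Proof of Thm. 2

The function $(x,y)\mapsto x+y-2\sqrt{xy}$ is convex. The first bound therefore follows from Thm. 1 and Jensen's inequality. The second is a case of the next lemma.

**Lemma 2 (Price volatility).** *Every mixed market satisfies*
$$L+\big(\sqrt{R^{\rm 1st}+D}-\sqrt{R^{\rm 2nd}}\big)^2\le\varepsilon+D.$$

*Proof.* Let $U(v)=\max_{0\le b\le v}(v-b)\Pi(b)^\alpha$. The maximum is attained by upper semicontinuity; let $\sigma(v)$ be a measurable maximizer. Put $d_\omega=\sup_b(\Pi(b)^\alpha-\Pi_\omega(b)^\alpha)$.

For every $z\in[0,1]$, we have $U(v)\ge(v-\beta(z))z^{n-1}$, and the right side is at most $z^{n-1}$. Hence
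$$(v-\sigma(v))\Pi_\omega(\sigma(v))^\alpha\ge(U(v)-d_\omega)_+\ge(v-\beta(z))z^{n-1}-\min\{d_\omega,z^{n-1}\}.\tag{A1}$$
For $x\in[0,1]$,
$$\int_0^1n\min\{x,z^{n-1}\}\,dz=x+(n-1)x\big(1-x^{1/(n-1)}\big)\le x\log(e/x).$$
The last function is increasing and concave on $[0,1]$.

Let $Q_\omega$ be the quantile function of $F_\omega$. Put $v=Q_\omega(s)$ and $z=\phi(s)$ in Eq. (A1), and average over $s$ and $\omega$. Lemma 1 and Eqs. (2)–(4) give
$$\varepsilon+W-L-R^{\rm 1st}\ge W+(1-\lambda)R^{\rm 2nd}-(R^{\rm 1st}+D)/\lambda.$$
Optimizing over $\lambda$ proves the lemma. ∎

## B Proof of Thm. 3

We use the chain rule, data processing, and the standard inequality
$$\int\big(\sqrt{d\mu}-\sqrt{d\nu}\big)^2\le{\rm KL}(\mu\,\|\,\nu).\tag{A2}$$

### B.1 Reduction to One Round

Fix $\theta$, and let $\zeta_i$ consist of bidder $i$'s coins and her values so far. We claim that the $\zeta_i$ are independent given the announcements. This holds initially, and each step of a round preserves it:

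- Appending fresh values preserves independence.
- Given earlier announcements, each $b_j$ is a function of $\zeta_j$. Announcing winner $i$ and price $p$ conditions $\zeta_i$ on $b_i=p$. It conditions each other $\zeta_j$ on $b_j<p$ or $b_j\le p$, according to priority. By Fubini's theorem, the conditional law is again a product.
- Announcing $v_j$ conditions on a function of $\zeta_j$ alone. Announcing $\theta_t$ changes nothing, since $\theta$ is fixed.

The law of play through round $t$ depends on $\theta$ only through $\omega=(\theta_1,\dots,\theta_t)$. Given $y_{<t}$, round $t$ is therefore a mixed market with this finite state $\omega$. Every deviation in Eq. (1) is available to the bidder, so $\varepsilon\le0$. If $h=0$, the market is static and Thm. 1 finishes the proof.

Let $I$ be the mutual information between $\omega$ and $y_t$ in this market. Write $\langle\cdot\rangle$ for the average over $t$ and $y_{<t}$. The chain rule gives
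$$\langle I\rangle\le\frac1T\,I(\theta;y_1,\dots,y_T)\le h.\tag{A3}$$

### B.2 Price Feedback

Since $1\le2\alpha\le2$, we have $|x^\alpha-y^\alpha|\le2|\sqrt x-\sqrt y|$ on $[0,1]$. Apply Eq. (A2) to the indicator of $\{p\le b\}$ and use data processing. This gives $d_\omega\le2\sqrt{{\rm KL}(\Pi_\omega\|\Pi)}$, and so $d\le2\sqrt I$.

By Eq. (A3), $\langle d\rangle\le2\sqrt h\le1$. Concavity then yields
$$\langle D\rangle\le2\sqrt h\,\log\frac e{2\sqrt h}\le\sqrt h\,\log\frac2h.$$
Lemma 2 gives $L\le D$ and $|\sqrt{R^{\rm 1st}}-\sqrt{R^{\rm 2nd}}|\le2\sqrt D$. Hence $|R^{\rm 1st}-R^{\rm 2nd}|\le4\sqrt D$. Averaging proves the first row.

### B.3 Value Feedback

We need an elementary inequality of Hardy type.

**Lemma 3 (Averaged likelihood ratio).** *If $P$ is a distribution function on $[0,1]$ with bounded density $P'$, then*
$$\int_0^1\big(\sqrt{P(x)/x}-1\big)^2dx\le2\int_0^1P'\log P'\,dx.$$

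*Proof.* Put $r=P(x)/x$. Since $\int P'\log P=-1$ and $-\int P'\log x=\int r$, we have $\int P'\log r=\int r-1$. Apply $a\log y\le a\log a-a+y$ with $a=P'$ and $y=\sqrt r$, and integrate:
$$\frac12\Big(\int r-1\Big)\le\int P'\log P'-1+\int\sqrt r.$$
Rearranging gives the claim. ∎

**Predicted ranks.** Let $F_0=(\mathbb E F_\omega^n)^{1/n}$, with quantile function $Q_0$. A static market with distribution $F_0$ has optimal welfare $W$. Denote its second-price revenue by $R_0$.

Give each bidder an independent uniform coin $\xi_i$, and order the pairs $(v_i,\xi_i)$ lexicographically. Let $M$ be the distribution function of the largest pair, averaged over $\omega$. Put $s_i=M(v_i,\xi_i)^{1/n}$. The largest pair has no atoms, so $\max_is_i^n$ is uniform. Also $s_i\le F_0(v_i)$, so $Q_0(s_i)\le v_i$.

Randomizing within atoms of the price likewise gives a uniform variable $w$ with $p=\beta(w^{1/n})$ almost surely.

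Let $M_\omega$ and $P_\omega$ be the distribution functions of $\max_is_i^n$ and $w$ given $\omega$. Their densities average to one, and are bounded because $\omega$ is finite. The announcement contains the values and the price, so data processing gives
$$\mathbb E\int M_\omega'\log M_\omega'\le I,\qquad\mathbb E\int P_\omega'\log P_\omega'\le I.\tag{A4}$$

**The deviation.** Take $\lambda=1-\delta$ with $|\delta|\le1/5$, and let bidder $i$ deviate to $\beta(\phi(s_i))$. Writing $\phi=\phi(s)$, define
$$X=\frac{P_\omega(\phi^n)}{\phi^n},\qquad Y=\frac{M_\omega(s^n)}{s^n},\qquad Z=M_\omega'(s^n),$$
with $X=1$ when $\phi=0$. For almost every $s$, all three have mean one over $\omega$.

Given $\omega$, the rank $s_i$ has distribution function $M_\omega(s^n)^{1/n}$ and density $ZY^{-\alpha}$. Where $Y=0$, we have $Z=0$ almost everywhere, and we read this density as zero. Moreover, $\Pi_\omega(\beta(\phi))\ge P_\omega(\phi^n)$. Set
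$$a(s)=\big(Q_0(s)-\beta(\phi)\big)_+\min\{\phi^{n-1},2s^{n-1}\}.$$
Lemma 1 now implies
$$W-L-R^{\rm 1st}\ge\int_0^1n\,a(s)\,\mathbb E\big[Z(X/Y)^\alpha\big]ds.\tag{A5}$$

**Cancellation of first-order errors.** Two applications of AM–GM give
$$Z(X/Y)^\alpha\ge2\sqrt{ZX}-Y^\alpha X^{1-\alpha}\ge2\sqrt{ZX}-\alpha Y-(1-\alpha)X.$$
Because the three means equal one,
$$\mathbb E\big[Z(X/Y)^\alpha\big]\ge1-\mathbb E(\sqrt Z-\sqrt X)^2\ge1-2\,\mathbb E(\sqrt Z-1)^2-2\,\mathbb E(\sqrt X-1)^2.$$
Since $a\le2s^{n-1}$, Eqs. (A2) and (A4) show that the $Z$ term costs at most $4I$ in Eq. (A5). Since $a\le\phi^{n-1}$, Eq. (4), Lemma 3, and Eq. (A4) show that the $X$ term costs at most $4I/\lambda\le5I$. Therefore
$$W-L-R^{\rm 1st}\ge\int_0^1n\,a(s)\,ds-9I.\tag{A6}$$

**The main term.** Put $c(s)=\delta(n-1)s^{n-2}(1-s)$. By Eq. (3),
$$\min\{\phi^{n-1},2s^{n-1}\}\ge s^{n-1}+c-(c-s^{n-1})_+.$$
We claim that $\int n(c-s^{n-1})_+\,ds\le\delta^2$. For $n=2$, the integral is at most $2\int(\delta-s)_+ds\le\delta^2$. For $n\ge3$, the inequality $(x-y)_+\le x^2/(4y)$ bounds it by
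$$\frac{\delta^2n(n-1)^2}4\int_0^1s^{n-3}(1-s)^2ds=\frac{\delta^2(n-1)}{2(n-2)}\le\delta^2.$$
By Eqs. (2) and (4), it follows that $\int na\ge W+\delta R_0-\delta^2-R^{\rm 1st}/\lambda$. Substitute this into Eq. (A6) and use $1/\lambda=1+\delta+\delta^2/\lambda$:
$$L+\delta(R_0-R^{\rm 1st})-\tfrac94\delta^2\le9I.$$
The choices $\delta=0$ and $\delta=(R_0-R^{\rm 1st})/5$ give
$$L\le9I,\qquad|R_0-R^{\rm 1st}|\le\sqrt{900I/11}.\tag{A7}$$

**Comparing $R_0$ with $R^{\rm 2nd}$.** Under a distribution $F$, the second-highest value exceeds $v$ with probability $1-nF(v)^{n-1}+(n-1)F(v)^n$. Hence
$$R^{\rm 2nd}-R_0=\int_0^1\rho(v)\,dv,\qquad\rho=n\big(F_0^{n-1}-\mathbb EF_\omega^{n-1}\big).$$
Jensen's inequality gives $\rho\ge0$. As a difference of probabilities, $\rho\le1$. Thus $\rho\le\min\{1,nF_0^{n-1}\}\le2F_0$, as one sees by separating $F_0\ge1/2$ from $F_0<1/2$.

Where $F_0>0$, put $r=F_\omega^n/F_0^n$, which has mean one. From $r^\alpha\ge r-\frac1nr\log r$ we get $\rho\le F_0^{n-1}\mathbb E[r\log r]$. The mutual information between $\omega$ and the indicator of $\{\max_iv_i\le v\}$ equals $F_0^n\,\mathbb E[r\log r]$ plus the analogous nonnegative term for the complement. Therefore $\rho\le I/F_0$.

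Multiplying the two bounds gives $\rho\le\sqrt{2I}$. With Eq. (A7),
$$|R^{\rm 1st}-R^{\rm 2nd}|\le\big(\sqrt{900/11}+\sqrt2\big)\sqrt I\le11\sqrt I.$$
Averaging with Eq. (A3) proves the second row.

### B.4 State Feedback

Now only $\theta_t$ is uncertain in $\omega$. Let $1-\pi$ be the probability of its most likely value, and let $\varepsilon_0$ be the regret of the static market in that state.

Deviations never earn a negative payoff, and the bidders' actual payoffs sum to at most one in every state. Hence $0\ge\varepsilon\ge(1-\pi)\varepsilon_0-\pi$. Apply Thm. 1 in the most likely state and the trivial bound of one in the others:
$$L\le2\pi,\qquad|R^{\rm 1st}-R^{\rm 2nd}|\le2\sqrt\pi+\pi\le3\sqrt\pi.$$

Let $H_t$ be the entropy of $\theta_t$ given the realized announcements, so that $\langle H_t\rangle\le h$. We have $H_t\ge\log\frac1{1-\pi}\ge\pi$, which gives $\bar L\le2h$. Every other state has probability at most $\pi$, so also $H_t\ge\pi\log(1/\pi)$.

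If $\pi\le\sqrt h$, then $\sqrt\pi\le\sqrt{2H_t/\log(1/h)}$. Otherwise, $\sqrt\pi\le h^{-1/4}H_t$. Since $\sqrt h\log(1/h)\le1$,
$$\langle\sqrt\pi\rangle\le\sqrt{\frac{2h}{\log(1/h)}}+h^{3/4}\le(1+\sqrt2)\sqrt{\frac h{\log(1/h)}}.$$
As $3(1+\sqrt2)<8$, this proves the third row. ∎

## C Proof of Thm. 5

Part 1 is immediate from Thm. 3. We prove part 2.

**An unpredictable state.** Put $\pi_t^k=\Pr(\theta_t=k\mid\theta_1,\dots,\theta_{t-1})$. The expected conditional variance $\mathbb E[\pi_t^k(1-\pi_t^k)]$ is nonincreasing in $t$ by stationarity.

Suppose that it tends to zero for every $k$. Since $1-\max_k\pi_t^k\le\sum_k\pi_t^k(1-\pi_t^k)$, the error probability of the best prediction of $\theta_t$ tends to zero. Fano's inequality then gives $h_\infty=0$, a contradiction. Hence there are $k$ and $c_0>0$ such that $\mathbb E[\pi_t^k(1-\pi_t^k)]\ge c_0$ for all $t$.

Assign distribution $B$ of Sec. 5.1 to state $k$. Assign distribution $A$, with $\eta=1/2$, to all other states. Given the announcements under state feedback, the bidders' private pasts are independent of each other, of $\theta_t$, and of the current values. Round $t$ is thus the game of Sec. 5.1 with $\pi=\pi_t^k$. Playing the equilibrium constructed there in each round proves existence.

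**Every equilibrium has a gap.** Consider any equilibrium of this game with $0<\pi<1$.

A low bidder almost never wins at a positive price, since bidding zero would be better. All bidders are low with positive probability, and the price must then be zero. So low bidders bid zero almost surely.

A middle bidder assigns probability $\pi$ to state $B$. Bids just above zero secure her, in the limit, at least $u=\pi2^{-n}$. This is exactly her second-price payoff. Any bid above $1/2-u$ earns less than $u$, so she almost surely bids at most $1/2-u$.

A high bidder knows that the state is $A$. By bidding just above $1/2-u$, she wins whenever all her opponents are middle. Her equilibrium payoff is therefore at least $(1/2+u)2^{1-n}$. This exceeds her second-price payoff by $u2^{1-n}$.

Each bidder is high with probability $(1-\pi)/2$, and first-price welfare is at most $W$. Consequently,
$$R^{\rm 2nd}-R^{\rm 1st}\ge n\cdot\frac{1-\pi}2\cdot u\,2^{1-n}=n4^{-n}\pi(1-\pi).$$
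For $\pi\in\{0,1\}$, the same inequality holds by Thm. 1. Averaging over rounds gives $\Delta\le-n4^{-n}c_0$ for every $T$. ∎
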